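# Generalized Equations with a Finite-Rank Initial Error: Rademacher Type and the Limits of Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which Banach spaces $X$ a strongly regular generalized equation $0\in f(x)+F(x)$ can be solved superlinearly from values of $f$. Methods are deterministic, know $F$, may evaluate $f$ anywhere, and are charged only for these evaluations. Suppose that $f$ is affine and that the error in the initial approximation of its derivative has small norm and takes values in a given $m$-dimensional space. We prove that the optimal worst-case error after $k$ evaluations decays superlinearly if and only if $X$ has nontrivial Rademacher type. In infinite dimension this error is $k^{-\beta_k k}$, where $\beta_k$ lies asymptotically between $1-1/p(X)$ and this number divided by $2(m+1)(m+3)$. Here $p(X)$ is the supremum of the types of $X$. For $m=1$, Broyden's method is optimal in infinite-dimensional Hilbert space up to a factor $C^k$, whereas in a nonreflexive space of type 2 our method beats every scheme that evaluates $f$ only in the domain of $F$. For separable range spaces, we extend r-superlinear convergence to nonlinear $f$ with a small finite-rank initial error.

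*Keywords:* Generalized equations, quasi-Newton methods, Broyden's update, lower complexity bounds, Rademacher type.

*2020 Mathematics Subject Classification:* 65J15, 49J53, 46B07, 65Y20, 90C53.

## 1. Introduction and preliminaries

Let $X,Y$ be real Banach spaces, $f\colon X\to Y$ a mapping and $F\colon X\rightrightarrows Y$ a multifunction. A quasi-Newton method for the generalized equation

$$0\in f(x)+F(x) \tag{1}$$

solves the successive inclusions

$$0\in f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1}), \tag{2}$$

where the linear operators $B_k$ are built from an initial operator $B_0$ and from values of $f$. Thus $F$ is treated as known, and $f$ is sampled.

For equations in Hilbert spaces, the superlinear convergence of Broyden's update and the role of compactness were studied by Griewank [7] and Kelley and Sachs [13]. The Banach space version of Hwang and Kelley [9] keeps an auxiliary inner product. Explicit bounds of the form $(C/\sqrt k)^k$ are given in [14] for equations in finite dimension. Generalized equations were treated by Aragón Artacho, Belyakov, Dontchev and López [3], and then by Adly and Ngai [1], who also allow sets of operators in (2). In the differentiable case, [1, Theorem 4.3] gives local q-superlinear convergence to a regular isolated solution $\bar x$ when the remainder satisfies a Hölder estimate and the *initial error* $B_0-Df(\bar x)$ is small and compact. In that theorem $Y$ is an arbitrary Banach space, but $X$ must be a Hilbert space.

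We determine how far the assumption on $X$ can be relaxed, for worst-case rates and finite-rank errors, when any method at all may replace Broyden's. Let $V$ be a normed space of dimension $m\ge1$. Our model problem is

$$x=\Gamma(Ex), \tag{3}$$

where $\Gamma\colon V\to X$ is a known nonexpansive mapping with $\|\Gamma(0)\|\le2$. The operator $E\in\mathcal L(X,V)$ is unknown and *admissible*, meaning that $\|E\|\le1/4$. We write $x_E$ for the unique solution.

This is (1) with $f=-E$, $F=\Gamma^{-1}$ and $B_0=0$. It is strongly metrically regular, since $(f+F)^{-1}$ is single-valued and $4/3$-Lipschitz. Conversely, suppose that $(B_0+F)^{-1}$ is single-valued and nonexpansive on $Y$, and that $B_0-f$ is affine with an admissible linear part taking values in a given subspace $V\subset Y$. Then (1) takes the form (3) after one evaluation and a rescaling.

A *method* is a deterministic rule which, knowing $\Gamma$, chooses points of $X$ one after another and receives the values of $E$ there. After $k$ evaluations it outputs a point $x_k$. All other computations are free. Put

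$$e_k(X,V)=\sup_\Gamma\ \inf_{\text{methods}}\ \sup_{E\text{ admissible}}\|x_k-x_E\|.$$

Recall that $X$ has *type* $p\in[1,2]$ if there is a constant $T_p$ such that $\mathbb E\|\sum\xi_iu_i\|\le T_p(\sum\|u_i\|^p)^{1/p}$ for all finite families $(u_i)$ in $X$, where the $\xi_i$ are independent random signs. Let $p(X)$ be the supremum of these $p$, and set

$$\alpha=1-1/p(X).$$

Our main result (Theorems 2.2, 2.3 and 3.4) is that for every infinite-dimensional $X$,

$$k^{-(\alpha+o(1))k}\ \le\ e_k(X,V)\ \le\ k^{-\left(\frac{\alpha}{2(m+1)(m+3)}-o(1)\right)k}, \tag{4}$$

and that $e_k(X,V)$ is bounded below by a geometric sequence when $\alpha=0$. In that case the upper bound in (4) comes from fixed point iteration. Consequently,

$$e_k(X,V)^{1/k}\to0\quad\Longleftrightarrow\quad p(X)>1.$$

One might expect a different answer. A secant update has to predict an operator along directions that depend on earlier observations, and online problems of this kind are governed by martingale type, hence by superreflexivity [20]. Indeed, scheme (2) has no uniform superlinear rate outside superreflexive spaces (Proposition 4.2). Our method gets past this barrier by also evaluating $f$ at points that need not belong to $\operatorname{dom}F$.

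The lower bounds use adversary arguments, in the tradition of Sikorski's theorem on the optimality of bisection [19]; see [12] for a recent fixed point lower bound in Euclidean spaces. In those works a nonlinear mapping is unknown. Here only one linear functional is unknown.

Below, $\mathbb B_X$ is the closed unit ball. We use the following published results.

**(F1)** If $p(X)=1$, there are arbitrarily long finite families $(d_i)$ in $\mathbb B_X$ with $\|\sum c_id_i\|\ge\frac12\sum|c_i|$ for all scalars $c_i$ [16]. If $X$ contains an isomorphic copy of $\ell^1$, there is an infinite such family [10].

**(F2)** If $X$ is infinite-dimensional and $p(X)>1$, then $q=1/\alpha\ge2$ is the infimum of the cotypes of $X^*$ [17]. Hence $X^*$ contains $(1+\varepsilon)$-isomorphic copies of $\ell^q_n$ for all $n$ and $\varepsilon>0$ [16].

**(F3)** A class $\mathcal G$ of functions *$\gamma$-shatters* points $u_1,\dots,u_d$ if there are numbers $b_i$ such that, for every choice of signs $\xi_i$, some $g\in\mathcal G$ satisfies $\xi_i(g(u_i)-b_i)\ge\gamma$ for all $i$. There are absolute constants $c,C>0$ with the following property [2]. Let $\mathcal G$ consist of functions from a $K$-point set to $[-1,1]$, let $0<\eta\le1/2$ and $d\ge1$, and suppose that no set of more than $d$ points is $c\eta$-shattered. Then $\mathcal G$ is covered by at most $\exp(Cd\ln^2(K/\eta))$ balls of radius $\eta$ in the supremum norm.

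**(F4)** If $X$ is not superreflexive, then for every $n$ there are $u_1,\dots,u_n\in\mathbb B_X$ and $u_1^*,\dots,u_n^*\in\mathbb B_{X^*}$ such that $u_j^*(u_i)=1/2$ for $j\ge i$ and $u_j^*(u_i)=0$ for $j<i$ (James; see [18]).

## 2. Lower bounds for derivative-free methods

It suffices to prove lower bounds for $V=\mathbb R$, where $E$ is a functional $w$. For general $V$, choose $v\in V$ and $v^*\in V^*$ of norm one with $v^*(v)=1$, and use $\Gamma\circ v^*$ and $E=w(\cdot)v$.

Fix an integer $M\ge2$, a depth $n\le\infty$ and $\theta\in(0,1/4]$. Put $a=\theta/(4M)\le1/32$. Let $T$ be the set of finite words of length at most $n$ over $\{0,\dots,M-1\}$, including the empty word. We write $|\sigma|$ for the length of $\sigma$, $\sigma|j$ for its prefix of length $j$, $\sigma i$ for its children, and $T_\sigma$ for the set consisting of $\sigma$ and its descendants.

Given vectors $d_\sigma\in\mathbb B_X$ at mutual distances at least $1/4$, define

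$$t_\sigma=4\sum_{j=1}^{|\sigma|}\sigma_ja^j,\qquad \phi_\sigma(t)=\min\big\{a^{|\sigma|},\,(2a^{|\sigma|}-|t-t_\sigma|)_+\big\},\qquad \Gamma(t)=\sum_{\sigma\in T}\phi_\sigma(t)d_\sigma. \tag{5}$$

A functional $w$ *follows* $\sigma$ if $w(d_{\sigma|j})=4a\sigma_{j+1}$ for $0\le j<|\sigma|$. These prescribed values lie in $[0,\theta]$.

**Lemma 2.1.** *The mapping $\Gamma$ is nonexpansive and $\|\Gamma(0)\|\le2$. Let $x\in X$ and $|\sigma|=j<n$. With at most one exception, each child of $\sigma$ is* far from $x$, *in the sense that*

$$\|x-x_w\|\ge a^{j+1}/16$$

*for every admissible $w$ following that child.*

*Proof.* The open intervals $\{\phi_{\sigma i}>0\}$, $0\le i<M$, are disjoint. Since $4Ma\le1$, they lie in the plateau $P_\sigma=\{t:|t-t_\sigma|\le a^{|\sigma|}\}$, on which $\phi_\sigma$ is constant. Thus at most one word of each length contributes to $\Gamma(t)$, and $\|\Gamma(t)\|\le2$. Moreover, the sets where the derivatives $\phi'_\sigma$ are nonzero are pairwise disjoint. Hence $\sum|\phi'_\sigma|\le1$ almost everywhere, and $\Gamma$ is nonexpansive.

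For a word $\tau$ of length $l$, put $z_\tau=\sum_{i=0}^la^id_{\tau|i}$. On $P_\tau$ we have $\|\Gamma(t)-z_\tau\|\le2a^{l+1}\le a^l/16$. If an admissible $w$ follows $\tau$, then $w(z_\tau-a^ld_\tau)=t_\tau$, so $w\circ\Gamma$ maps $P_\tau$ into itself. Its fixed point therefore lies in $P_\tau$, and $\|x_w-z_\tau\|\le a^l/16$.

For the children $\tau$ of $\sigma$, the points $z_\tau$ are at mutual distances at least $a^{j+1}/4$. At most one of them is at distance less than $a^{j+1}/8$ from $x$. The other children are far from $x$. □

**Theorem 2.2.** (i) *If $p(X)=1$, then $e_k(X,V)\ge\frac1{16}\,128^{-(k+1)}$ for all $k$.*

(ii) *If $X$ contains an isomorphic copy of $\ell^1$, there is one mapping $\Gamma\colon\mathbb R\to X$ as in (3) such that, for every method, some admissible $w$ satisfies*

$$\|x_k-x_w\|\ge\tfrac1{16}\,128^{-(k+1)}\quad\text{for all }k.$$

*Proof.* Take $M=4$ and $\theta=1/8$, so that $a=1/128$. Take $n=k+1$ in (i) and $n=\infty$ in (ii), and choose $(d_\sigma)$ by (F1).

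Call a weak* compact convex set $C$ of admissible functionals *full at $\sigma$* if every element of $[0,\theta]^{T_\sigma}$ equals $(w(d_\tau))_{\tau\in T_\sigma}$ for some $w\in C$. By the Hahn–Banach theorem, the set $C_0$ of all admissible functionals is full at the empty word.

Suppose that after $j<n$ evaluations we have a word $\sigma$ of length $j$ and a set $C_j$, full at $\sigma$, whose elements follow $\sigma$ and give the answers supplied so far. The method outputs $x_j$ and asks for the value at a point $x$.

For $s\in[0,\theta]$, a child $\sigma i$ and $b\in[0,\theta]^{T_{\sigma i}}$, set

$$I_i(s,b)=\{w(x):\ w\in C_j,\ w(d_\sigma)=s,\ w(d_\tau)=b_\tau\ \text{ for }\tau\in T_{\sigma i}\}.$$

This is a nonempty compact interval. Call $i$ *viable at $s$* if $\bigcap_bI_i(s,b)\ne\emptyset$.

For fixed $s$, at most one index is not viable. Indeed, if $i$ is not viable, two of the intervals $I_i(s,b)$ are disjoint. By fullness, every interval $I_{i'}(s,b')$ with $i'\ne i$ meets both, and so contains the gap between them. Thus every $i'\neq i$ is viable.

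At least two of the four indices are therefore viable both at $0$ and at $\theta$. Such an index is viable at every $s\in[0,\theta]$: for each $b$, take the appropriate convex combination of the two functionals that witness viability at the endpoints. By Lemma 2.1, we can choose such an index $i$ with $\sigma i$ far from $x_j$.

Answer with a number $y\in\bigcap_bI_i(4ai,b)$, and put

$$C_{j+1}=\{w\in C_j:\ w(d_\sigma)=4ai,\ w(x)=y\}.$$

This set is full at $\sigma i$, so the construction continues. By compactness, the sets $C_j$ have a common element $w$. It gives all the supplied answers, and $\|x_j-x_w\|\ge a^{j+1}/16$ for every $j<n$. □

The observation about intervals is the one-dimensional case of Lovász's colorful Helly theorem; see [5]. It allows us to dispense with any projection onto the copy of $\ell^1$. Thus (ii) applies to $C[0,1]$ and $L^\infty[0,1]$ as well as to $L^1[0,1]$.

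**Theorem 2.3.** *If $X$ is infinite-dimensional and $p(X)>1$, then*

$$e_k(X,V)\ge\tfrac1{16}\big(2^{-13}(k+1)^{-\alpha}\big)^{k+1}\quad\text{for all }k.$$

*Proof.* Take $q=1/\alpha$, $M=128$, $n=k+1$ and $\theta=(k+1)^{-\alpha}/16$. Then $a=2^{-13}(k+1)^{-\alpha}$.

For a finite-dimensional $W\subset X^*$, the canonical map $X\to W^*$ sends the open unit ball onto the open unit ball. Applying this to a subspace given by (F2), we obtain a biorthogonal system $(d_\sigma,d^*_\sigma)_{\sigma\in T}$ with

$$\|d_\sigma\|\le1,\qquad\Big\|\sum c_\sigma d^*_\sigma\Big\|\le2\|c\|_q .$$

In particular, the $d_\sigma$ are at mutual distances at least $1/2$. We identify $c\in\mathbb R^T$ with $\sum c_\sigma d^*_\sigma$.

After $j$ evaluations we shall have a word $\sigma^j$ of length $j$, the subtree $T_j=T_{\sigma^j}$, and an affine extension map $\Lambda_j\colon\mathbb R^{T_j}\to\mathbb R^T$. Every $\Lambda_jv$ will follow $\sigma^j$ and give the first $j$ answers. Initially $\Lambda_0$ is the identity.

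Let $x$ be the next evaluation point. In the affine function $v\mapsto(\Lambda_jv)(x)$, the coefficients indexed by $T_j\setminus\{\sigma^j\}$ form a multiple, possibly zero, of a Euclidean unit vector $u_j$ supported on that set. We choose the words so that

$$\Phi_j:=\sum_{i<j}64^{\,j-i}\,\|u_i|_{T_j}\|_2^2\le1. \tag{6}$$

This is possible because $\Phi_0=0$, and the values of $\Phi_{j+1}$ corresponding to the $128$ children of $\sigma^j$ have sum at most $64(\Phi_j+1)\le128$.

Having chosen $\sigma^{j+1}$, let $b_j$ be the restriction of $u_j$ to $T_j\setminus(T_{j+1}\cup\{\sigma^j\})$. By (6), $\|b_j\|_2\ge1/2$. Extend $v\in\mathbb R^{T_{j+1}}$ to $T_j$ as follows. At $\sigma^j$, assign the value required to follow $\sigma^{j+1}$. On the remaining coordinates, assign

$$-\langle u_j|_{T_{j+1}},v\rangle\,b_j/\|b_j\|_2^2. \tag{7}$$

Let $\Lambda_{j+1}$ be this extension followed by $\Lambda_j$. The extended vector is orthogonal to $u_j$, so $(\Lambda_{j+1}v)(x)$ does not depend on $v$. We give this number as the answer.

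After $k$ evaluations, choose a child of $\sigma^k$ that is far from $x_k$. Let $v\in\mathbb R^{T_k}$ have the value at $\sigma^k$ required to follow this child, and vanish elsewhere. It remains to check that $c=\Lambda_kv$ is admissible.

Let $s_j$ be the Euclidean norm of $c$ on $T_j\setminus T_{j+1}$, with $T_{k+1}=\emptyset$. By (6) and (7),

$$s_j\le\theta+2\sum_{l=j+1}^k8^{\,j-l}s_l .$$

Backward induction gives $s_j\le2\theta$. Since $q\ge2$, we get $\|c\|_q\le2\theta(k+1)^{1/q}=1/8$. The functional therefore has norm at most $1/4$, and Lemma 2.1 completes the proof. □

The constant $1/4$ is not essential in these theorems: multiplying $\theta$ by a number in $(0,1)$ multiplies both $a$ and the bound on $\|w\|$ by that number. A geometric lower bound also holds for a variational inequality of bang-bang type.

**Example 2.4.** Let $X=L^1(-1,1)$ and $Y=L^\infty(-1,1)$. Let $F$ be the normal cone mapping of $\{x:0\le x\le1\}$, and let

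$$f(x)(s)=s-\int_{-1}^1wx,\qquad\|w\|_\infty\le1/4 .$$

Then (1) is equivalent to (3) with $\Gamma(t)=\mathbf 1_{\{s<t\}}$. We show that, for every method, some $w$ satisfies $\|x_k-x_w\|_1\ge\frac12\,16^{-(k+1)}$ for all $k$.

Let $U(I)$ be the set of functions supported in $I$, bounded by $1/4$ and of mean zero. We construct intervals $I_k$ with centers $c_k$ and radii $r_k=16^{-k}$, starting from $[-1,1]$. At stage $k$, each $v\in U(I_k)$ has an admissible extension $w$ from $I_k$ to $[-1,1]$, affine and weak* continuous in $v$, which gives the previous answers and satisfies

$$\int_{-1}^{c_j-r_j}w=c_j\qquad(j\le k).$$

This identity places the switching point of $x_w$ within $r_j/2$ of $c_j$.

Consider the three intervals of radius $r_{k+1}$ centered at $c_k+2ir_{k+1}$, $i=-1,0,1$. For at least two of them, say $I'$ and $I''$, all corresponding solutions are at distance at least $r_{k+1}/2$ from $x_k$. Let $\ell$ be the linear part of the next answer as a function of $v$. Name the two intervals so that $\max_{U(I')}\ell\le\ell(v'')$ for some $v''\in U(I'')$.

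Take $I_{k+1}=I'$, with index $i$. Extend $v\in U(I')$ by $-\ell(v)v''/\ell(v'')$ on $I''$, where $0/0=0$. Assign the values $i/4$ and $-i/4$ on the first and last quarters of $I_k$, and zero on the rest of $I_k$. The result lies in $U(I_k)$, yields the required identity for $j=k+1$, and makes the next answer independent of $v$. Weak* compactness gives one $w$ valid at all stages.

## 3. Convergence analysis of a probe-and-test method

Fix $V$ and $\Gamma$ as in (3). For admissible $E$, the residual $R_E(t)=t-E\Gamma(t)$ has a unique zero $t_E$. We have $x_E=\Gamma(t_E)$, $\|t_E\|\le1$ and

$$\tfrac12\|t-t_E\|\le\|R_E(t)\|\le\tfrac32\|t-t_E\|. \tag{8}$$

For admissible $E$ and $B$, the mapping $(E-B)\Gamma=R_B-R_E$ is nonexpansive.

**Definition 3.1.** An admissible operator $B$ is an *$(\varepsilon,\rho)$-model* of $E$ if

$$\|(E-B)\Gamma(t)\|\le\varepsilon\max\{\rho,\|t-t_E\|\}\quad\text{whenever }\|t-t_E\|\le3.$$

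By (8), such a model satisfies

$$\|t_B-t_E\|\le2\varepsilon\rho. \tag{9}$$

Once the position of $t_E$ is specified, the relevant directions in $X$ form a fixed finite set. We can therefore count models without regard to the order in which a method discovers those directions. This is why Rademacher type suffices. The link between type and shattering used below is due to Gurvits [8].

**Lemma 3.2.** *Let $X$ have type $p>1$, and put $q=p/(p-1)$. For $\varepsilon,\rho\in(0,1/2]$ there is a finite set $\mathcal M$ of admissible operators which contains an $(\varepsilon,\rho)$-model of every admissible $E$ and satisfies*

$$\ln|\mathcal M|\le m\ln(1/\rho)+C\varepsilon^{-q}\ln^2\!\big(\varepsilon^{-1}\ln(4/\rho)\big).$$

*The constant $C$ depends only on $X$, $p$ and $m$.*

*Proof.* Suppose that $\mathbb B_{X^*}$ $\gamma$-shatters $u_1,\dots,u_d\in\mathbb B_X$. Subtracting the functionals associated with the signs $\xi$ and $-\xi$ gives $\|\sum\xi_iu_i\|\ge\gamma d$ for all $\xi$. Hence $\gamma d\le T_pd^{1/p}$, that is, $d\le(T_p/\gamma)^q$.

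Put $\eta=\varepsilon/9$ and $r_j=2^j\rho$ for $0\le j\le n$, where $n$ is the least integer with $r_n\ge4$. Choose an $\eta\rho$-net $P$ and an $\eta$-net $Q$ in $\mathbb B_V$, with $|P|\le(3/(\eta\rho))^m$ and $|Q|\le(3/\eta)^m$. For $\tau\in P$, the set

$$D_\tau=\Big\{\frac{\Gamma(\tau+r_jb)-\Gamma(\tau)}{r_j}:\ 0\le j\le n,\ b\in Q\Big\}\subset\mathbb B_X$$

has at most $K=(n+1)|Q|$ elements.

Assign to each admissible $E$ a point $\tau\in P$ within $\eta\rho$ of $t_E$. Split the operators assigned to $\tau$ into classes within which $\|(E-B)d\|\le\eta$ for all $d\in D_\tau$. To do so, apply (F3) with radius $\eta/(2m)$ to each of the $m$ coordinates of the operators in an Auerbach basis of $V$. This gives at most $\exp(C'\eta^{-q}\ln^2(K/\eta))$ classes. Let $\mathcal M$ contain one operator from each nonempty class, for each $\tau$. The bound on $|\mathcal M|$ follows.

Let $B\in\mathcal M$ represent the class of $E$, and put $H=(E-B)\Gamma$. By (8), $\|H(\tau)\|\le3\eta\rho$. Suppose that $\|t-t_E\|\le3$, and put $\mu=\max\{\rho,\|t-t_E\|\}$. Then $\|t-\tau\|\le(1+\eta)\mu\le4$. The least $r_j\ge\|t-\tau\|$ satisfies $r_j\le3\mu$. Choose $b\in Q$ with $\|t-\tau-r_jb\|\le\eta r_j$. Since $H$ is nonexpansive,

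$$\|H(t)\|\le\eta r_j+\|H(\tau+r_jb)-H(\tau)\|+\|H(\tau)\|\le2\eta r_j+3\eta\rho\le\varepsilon\mu .\qquad\square$$

Like the set-valued schemes of [1], our method maintains a set $\mathcal B$ of operators. It discards them as in the halving algorithm of learning theory [15]. Its parameters are a finite set $\mathcal M$ of admissible operators, numbers $h\in(0,1/20]$ and $\rho\in(0,1/2]$, and

$$\varepsilon=\frac{h^{m+3}}{32\cdot17^m}. \tag{10}$$

**(PT)** Start with $c=0\in V$, $r=1$ and $\mathcal B=\mathcal M$. While $r\ge\rho$, perform the following round.

1. Delete every $B\in\mathcal B$ with $\|t_B-c\|>2r$. Put $\nu=|\mathcal B|$, and stop if $\nu=0$. Call $B$ and $B'$ *distant* if $\|t_B-t_{B'}\|>hr$.

2. *Probe.* Choose an $hr/4$-net $s_1,\dots,s_N$ in $c+2r\mathbb B_V$, with $N\le(17/h)^m$. Choose $\lambda\in[-1,1]^N$ so that, for
$$x=\frac1N\sum_{l=1}^N\lambda_l\Gamma(s_l),$$
at most $h^2\nu^2$ ordered distant pairs in $\mathcal B$ satisfy $\|(B-B')x\|\le8\varepsilon r$. Obtain the value $y$ of $E$ at $x$, and delete every $B$ with $\|Bx-y\|>4\varepsilon r$. If at most $h\nu$ operators remain, end the round.

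3. *Test.* Choose a remaining $B$ that is distant from at most $h\nu$ remaining operators. Obtain the value $y'$ of $E$ at $\Gamma(t_B)$. If $\|t_B-y'\|\le4hr$, replace $(c,r)$ by $(t_B,10hr)$. Otherwise, delete all operators that are not distant from $B$.

The output is $\Gamma(c)$.

**Lemma 3.3.** *The choices in* (PT) *are always possible, and all evaluation points have norm at most $5$. Suppose that $\mathcal M$ contains an $(\varepsilon,\rho)$-model of $E$ and that each value is supplied with error at most $\varepsilon\rho$. Then the output is within $\rho$ of $x_E$, and the number of evaluations is at most*

$$2+\frac{2\ln(|\mathcal M|/\rho)}{\ln(1/(10h))}.$$

*Proof.* Let $B,B'$ be distant after Step 1. By (8), $\|(B-B')\Gamma(t_B)\|>hr/2$. Hence $\|(B-B')\Gamma(s_l)\|>hr/4$ for some $l$.

Choose $\lambda$ uniformly at random. When the other coordinates are fixed, the values of $\lambda_l$ for which $\|(B-B')x\|\le8\varepsilon r$ lie in an interval of length at most $64N\varepsilon/h$. By (10), this event has probability at most $32N\varepsilon/h\le h^2$. The expected number of distant pairs for which it occurs is thus at most $h^2\nu^2$, so a suitable $\lambda$ exists.

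Any two survivors of Step 2 satisfy $\|(B-B')x\|\le8\varepsilon r$. If there are more than $h\nu$ survivors, one of them is therefore distant from at most $h\nu$ others, as Step 3 requires. Since $\|c\|\le1$ and $r\le1$, all evaluation points have norm at most $\|\Gamma(0)\|+3\le5$.

Let $B_*\in\mathcal M$ be a model of $E$. We check that each round preserves

$$\|t_E-c\|\le r,\qquad B_*\in\mathcal B.$$

A round starts with $r\ge\rho$, so (9) gives $\|t_{B_*}-t_E\|\le hr$. Thus $B_*$ survives Step 1. Since $\|s_l-t_E\|\le3r\le3$, we have $\|(E-B_*)x\|\le3\varepsilon r$, and $B_*$ survives Step 2.

If the test succeeds, then $\|R_E(t_B)\|\le5hr$, and (8) gives $\|t_E-t_B\|\le10hr$. If it fails, then $\|R_E(t_B)\|>3hr$, so $\|t_E-t_B\|>2hr$. In that case $B_*$ is distant from $B$ and survives.

Each round uses at most two evaluations. It either multiplies $|\mathcal B|$ by at most $h$ or multiplies $r$ by $10h$. The first alternative occurs at most $\ln|\mathcal M|/\ln(1/h)$ times, and the second at most $1+\ln(1/\rho)/\ln(1/(10h))$ times. At termination, $\|\Gamma(c)-x_E\|\le r<\rho$. □

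**Theorem 3.4.** *Let $p(X)>1$ and*

$$0<\beta<\frac{\alpha}{2(m+1)(m+3)}.$$

*There are $k_0$ and numbers $\eta_k>0$, depending only on $X$, $m$ and $\beta$, such that*

$$e_k(X,V)\le k^{-\beta k}\quad\text{for }k\ge k_0.$$

*The bound is achieved by evaluations in $5\mathbb B_X$, and it remains valid if each value has an error of at most $\eta_k$.*

*Proof.* Choose $\gamma$ with $2(m+1)\beta<\gamma<\alpha/(m+3)$. Then choose $p\in(1,p(X))$ whose conjugate exponent $q$ satisfies $(m+3)\gamma q<1$. For large $k$, put $h=k^{-\gamma}$ and $\rho=k^{-\beta k}$, define $\varepsilon$ by (10), and set $\eta_k=\varepsilon\rho$.

Lemma 3.2 gives $\ln|\mathcal M|\le m\beta k\ln k+o(k)$. By Lemma 3.3, (PT) reaches accuracy $\rho$ with at most

$$\Big(\frac{2(m+1)\beta}{\gamma}+o(1)\Big)k\le k$$

evaluations. All estimates are uniform in $V$, $\Gamma$ and $E$. □

The tolerance to errors allows us to treat nonlinear mappings. Neither the rank nor the range of the initial error needs to be known.

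**Theorem 3.5.** *Let $p(X)>1$, let $Y\neq\{0\}$ be separable, and let $B_0\in\mathcal L(X,Y)$. Suppose that $J=(B_0+F)^{-1}$ is single-valued and nonexpansive on $Y$. There is a deterministic method, depending only on $B_0$ and $F$, with the following property.*

*If $g=B_0-f$ is $1/4$-Lipschitz on $X$ and has a Fréchet derivative of finite rank at the unique solution $\bar x$ of* (1)*, then the output $x_k$ after $k$ evaluations of $f$ satisfies*

$$\|x_k-\bar x\|^{1/k}\to0.$$

*Proof.* Equation (1) reads $x=J(g(x))$. The residual $r(z)=\|z-J(g(z))\|$ satisfies

$$\tfrac34\|z-\bar x\|\le r(z)\le\tfrac54\|z-\bar x\|.$$

We stop if a zero residual is found.

Fix $\kappa\in(0,1)$. We first construct a method with $\limsup\|x_k-\bar x\|^{1/k}\le\kappa$. For each $m$, Theorem 3.4 provides an integer $n_m$ and a tolerance $\delta_m>0$ such that every problem (3) with $\dim V=m$ is solved to accuracy $\frac12\kappa^{n_m+1}$ from at most $n_m$ values with errors at most $\delta_m$. List the nonzero subspaces spanned by finite subsets of a countable dense subset of $Y$, repeating each infinitely often. Start at any point $z$, with the first subspace.

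A *cycle* at $z$, with $r=r(z)$ and current subspace $V$ of dimension $m$, uses

$$\Gamma(t)=\frac{J(g(z)+rt)-z}{r},\qquad G(x)=\frac{g(z+rx)-g(z)}{r}.$$

Run the procedure for $\Gamma$, answering a request at $x$ by a nearest point to $G(x)$ in $V$. Stop it after at most $n_m$ evaluations, and let $u$ be its current output. If $r(z+ru)\le\kappa^{n_m+1}r$, accept $z+ru$ as the new $z$ and keep $V$. Otherwise, replace $z$ by $J(g(z))$ and pass to the next subspace. In either case the residual is multiplied by at most $\max\{\kappa,1/4\}$, so $z\to\bar x$.

Suppose that infinitely many cycles are rejected. Let $D=Dg(\bar x)$ and $m=\max\{1,\operatorname{rank}D\}$. Choose $\zeta>0$ with $12\zeta\le\delta_m$ and $10\zeta\le\frac38\kappa^{n_m+1}$. By perturbing a basis and rescaling slightly, we find a listed subspace $V$ of dimension $m$ and an admissible $E\colon X\to V$ with $\|E-D\|\le\zeta$.

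When $z$ is close enough to $\bar x$, differentiability gives $\|G(x)-Ex\|\le6\zeta$ on $5\mathbb B_X$. In a cycle with this $V$, the supplied values then have errors at most $12\zeta$. The point $\bar u=(\bar x-z)/r$ has norm at most $4/3$ and satisfies $\|\bar u-\Gamma(E\bar u)\|\le6\zeta$. Hence $\|\bar u-x_E\|\le8\zeta$, and

$$r(z+ru)\le\tfrac54\big(\tfrac12\kappa^{n_m+1}+8\zeta\big)r\le\kappa^{n_m+1}r.$$

Thus, once $V$ is reached sufficiently late, it is never left. This is a contradiction. Eventually all cycles are therefore accepted and use the same subspace. If its dimension is $m'$, each of them costs at most $n_{m'}+1$ evaluations and multiplies the residual by at most $\kappa^{n_{m'}+1}$. This proves the claim for $\kappa$.

Finally, interleave these methods for $\kappa_j=j^{-2^j}$, $j\ge2$, giving the $j$-th method a set of evaluation times of density $2^{-j}$. Output the point with the smallest residual found so far. Then $\limsup\|x_k-\bar x\|^{1/k}\le1/j$ for every $j$. □

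## 4. Comparison with the Broyden update method

In this section $V=\mathbb R$. The usual least-change argument shows that Theorem 2.3 is sharp in the classical reflexive spaces. For $L^p$ we use a least-norm version of the projected update of Gay and Schnabel [6].

**Proposition 4.1.** *Let $X$ be an infinite-dimensional Hilbert space or $L^p[0,1]$ with $1<p<\infty$. There are $c,C>0$ such that*

$$\big(c(k+1)^{-\alpha}\big)^{k+1}\le e_k(X,\mathbb R)\le\big(C(k+1)^{-\alpha}\big)^{k+1}.$$

*In the Hilbert case, Broyden's method achieves the upper bound.*

*Proof.* The lower bound is Theorem 2.3. For the upper bound, apply (2) with $x_0=0$ and $B_j=-w_j$, where $w_0=0$ and $\|w_j\|\le1/2$. With $s_j=x_{j+1}-x_j$, the iteration is

$$x_{j+1}=\Gamma\big(w(x_j)+w_j(s_j)\big).$$

It is uniquely solvable, and $s_j=0$ implies $x_j=x_w$. Otherwise put $\varepsilon_j=|(w-w_j)(s_j)|/\|s_j\|$. The argument of $\Gamma$ differs from $w(x_{j+1})$ by $\varepsilon_j\|s_j\|$. Hence both $\|x_{j+1}-x_w\|$ and $\|s_{j+1}\|$ are at most $2\varepsilon_j\|s_j\|$. The point $x_{k+1}$ requires $k$ evaluations, and

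$$\|x_{k+1}-x_w\|\le2\prod_{j=0}^k(2\varepsilon_j).$$

By the arithmetic-geometric mean inequality, it suffices to bound $\sum\varepsilon_j^q$, where $q=1/\alpha$.

In Hilbert space, $q=2$ and Broyden's update satisfies $\|w_{j+1}-w\|^2=\|w_j-w\|^2-\varepsilon_j^2$. This gives both $\|w_j\|\le1/2$ and the required bound.

In $L^p$, we have $q=\max\{2,p/(p-1)\}$. Let $w_j$ be the functional of least norm that agrees with $w$ at $x_1,\dots,x_j$. Then $\|w_j\|\le1/4$ and $\varepsilon_j\le\|w_{j+1}-w_j\|$. For some $c'>0$, the dual norm satisfies

$$\|(u+v)/2\|^q+c'\|u-v\|^q\le(\|u\|^q+\|v\|^q)/2;$$

see [4]. Since $\|(w_j+w_{j+1})/2\|\ge\|w_j\|$, we get $2c'\varepsilon_j^q\le\|w_{j+1}\|^q-\|w_j\|^q$. Summing over $j$ completes the proof. □

Call a method *feasible* if it evaluates only at points of $\operatorname{dom}F=\Gamma(\mathbb R)$. Started at $0$, scheme (2) is feasible whatever rule produces $B_k$ from $F$ and the values at earlier iterates. The same holds for deterministic implementations of the set-valued and inexact schemes of [1]. Damping adds no information: since $f$ is affine, the value after a damped step is determined by the values at the ends of the full step.

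**Proposition 4.2.** *Suppose that $X$ is not superreflexive. For every $k$ there is a mapping $\Gamma$ as in* (3) *for which every feasible method has worst-case error at least $\frac1{16}\,32^{-(k+1)}$ after $k$ evaluations.*

*Proof.* Use (5) with $M=2$, $\theta=1/4$ and $n=k+1$, so that $a=1/32$. Index the vectors and functionals of (F4) by the binary words of length $k+2$, in lexicographic order. Put $d_\sigma=u_{\sigma10\dots0}$ and $w_\tau=u^*_\tau/4$. The $d_\sigma$ are at mutual distances at least $1/2$. Each $w_\tau$ is admissible and follows every proper prefix of $\tau$. Moreover, if $\omega\notin T_\sigma$, then $w_\tau(d_\omega)$ is the same for all $\tau$ beginning with $\sigma$.

Start from the empty word. When the method evaluates at $\Gamma(t)$, pass to a child $\sigma$ of the current word with $\phi_\sigma(t)=0$. No word of $T_\sigma$ contributes to $\Gamma(t)$. Hence $w_\tau(\Gamma(t))$ is the same for all $\tau$ beginning with $\sigma$, and we give this answer. After $k$ evaluations, choose a child far from $x_k$ and any $\tau$ beginning with it. Lemma 2.1 gives the bound. □

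**Example 4.3.** Let $X$ be James's nonreflexive space of type 2 [11]. By Proposition 4.2, every feasible method has worst-case error at least $\frac1{16}\,32^{-(k+1)}$. Since $\alpha=1/2$, Theorem 3.4 gives error at most $k^{-k/33}$ for large $k$. In this space, no choice of update in (2) based on the values at the iterates can replace the probes.

## 5. Concluding remarks

For initial errors of fixed finite rank, nontrivial type is exactly the condition on $X$ under which function values give a uniform superlinear rate. When such a rate exists, it can be taken of the form $k^{-\beta k}$, as for Broyden's method. If $X$ contains $\ell^1$, there is a fixed $F$ for which every deterministic method fails to be superlinear on some affine problem with a rank-one error.

The method (PT) handles very large sets of operators, so it is efficient only in its number of evaluations. We have not closed the gap between the exponents in (4) for general spaces; it is a factor $16$ when $m=1$. The lower bounds apply a fortiori to compact initial errors, but the upper bounds use finite rank. We leave open whether Theorem 3.5 extends to compact errors, and how much randomization can help.
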